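# Finite model approximation in stabilizable MDPs with unbounded per-step cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of replacing a Markov decision process (MDP) with states in $\mathbb R^d$, actions in $\mathbb R^m$ and a coercive cost of growth order $p$ by a finite MDP. How large must the finite model be when the system is stabilizable but possibly unstable? We assume that, in $q$-th moment for some $q>p$, the transitions stay within a bounded distance of a deterministic Lipschitz system that satisfies a cost controllability condition. We show that the optimal policy of a finite model, extended to large states by rescaling, stabilizes the system and is near optimal in a weighted norm on all of $\mathbb R^d$. The design uses no stabilizing policy or Lyapunov function. A continuous cost and a weakly continuous kernel suffice for convergence. Under local Lipschitz and minorization conditions, $N$ states give error $O(N^{-\beta/d})$, where $\beta=\min\{1,\alpha+q-p\}$ and $\alpha$ is an explicit ratio of decay and expansion rates. The bounds extend to average cost. For $d\ge2$ and maximum norms, we prove matching worst-case lower bounds. When $\alpha+q-p=1$, the upper bound has an extra logarithmic factor.

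## I. Introduction

We consider the problem of designing a finite approximate model for an MDP with unbounded states, actions and cost. Let $\mathcal M$ be the true model. We choose a finite model $\hat{\mathcal M}$, compute its optimal policy $\hat\pi^\star$, and extend that policy to the states of $\mathcal M$. How should this be done, and how large must $\hat{\mathcal M}$ be?

For bounded costs the question is classical. Convergence of discretization was studied by Bertsekas [2] and Whitt [3], and Chow and Tsitsiklis [4], [5] determined its complexity on compact spaces. Dufour and Prieto-Rumeau [6] and Saldi, Yüksel and Linder [7] allow unbounded costs under a drift condition that holds for all actions. More recently, Bicer, Kara and Yüksel [8] obtained rates on unbounded state spaces under Lyapunov conditions. Zhou, Song and Yüksel [9] obtained discounted and average cost bounds for bounded costs.

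Bozkurt, Mahajan, Nayyar and Ouyang [1] showed that a drift condition for all actions is not needed to evaluate a given approximate model. They bound $V^{\hat\pi^\star}-V^\star$ in a weighted norm when only a few policies are stable, which covers the linear quadratic regulator. However, they assume that $\hat\pi^\star$ is stable in the true model, and they leave the design of quantized models open.

For quantized models, this stability assumption is the main difficulty. Consider
$$S_{t+1}=2S_t+A_t+W_t,\qquad c(s,a)=s^2+a^2,$$
with standard Gaussian noise and discount factor $\gamma>1/4$. A policy that is constant on each of finitely many cells satisfies $|A_t|\le\bar a$ for some $\bar a$. The event $S_1\ge\bar a+1$ has positive probability, and on it $\mathbb E[S_t\mid S_1]\ge2^{t-1}$. So the cost is infinite from every initial state, however fine the grid. This obstruction is familiar from control under data rate constraints [10]. We know of no general finite model theorem that covers such systems.

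Our contributions are the following. All of them concern MDPs that are close to a cost controllable deterministic system (Assumption 1).

- We construct a finite MDP and a rule that extends its policy to large states by rescaling. If the cost is continuous and the kernel is weakly continuous, the extended policy is stabilizing and its weighted error can be made arbitrarily small (Theorem 2). The dynamics need not have a limit at infinity.
- Under local Lipschitz and minorization conditions, we bound the error with constants that do not depend on the discount factor, and we bound the loss in average cost (Theorem 1). With $N$ states the error is of order $N^{-\beta/d}$, up to a logarithm in one critical case (Corollary 1). For additive Gaussian noise one can take $\beta=1$, as in compact problems.
- If, in addition, the deterministic system is homogeneous, we obtain relative error $O(N^{-\alpha/d})$, uniformly over all initial states.
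- For $d\ge2$ and maximum norms, both exponents are optimal in the worst case. This holds for prescribed quantizers, and a corresponding bound holds for arbitrary algorithms that query the model (Theorem 3).

Several ingredients come from earlier work. Rescaling a feedback law is standard for deterministic homogeneous systems [11], and grids that coarsen away from the origin appear in [12]. Our cost controllability condition is of the type used in [13], [14]. It has recently been used for deterministic plant-model mismatch [15]. Comparing a relative value function with a deterministic one follows Meyn [16]. The Hölder estimate adapts a classical argument [17], and combining drift with minorization follows Harris's theorem [18]. Hiding bumps from an algorithm is the method of [4]. Measuring model mismatch on selected functions only is the viewpoint of [1].

*Notation.* We fix norms $|\cdot|$ on $\mathbb R^d$ and $\mathbb R^m$. A state-action pair is written $z=(s,a)$, with $|z|=\max\{|s|,|a|\}$. We set $\langle x\rangle=1+|x|$, $x^+=\max\{x,0\}$ and $Pv(z)=\int v(y)P(dy\mid z)$. For a weight $w\ge1$, we set $\|v\|_w=\sup_s|v(s)|/w(s)$.

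## II. Preliminaries

### A. Markov decision processes

Let $\mathcal M=(\mathbb R^d,\mathbb R^m,P,c,\gamma)$ be an MDP with $c\ge0$. With $Z_t=(S_t,A_t)$, define
$$V^\pi(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^tc(Z_t),\qquad V^\star=\inf_\pi V^\pi,\qquad \mathscr Qv=c+\gamma Pv.$$

We use the following fact [19, Theorem 2]. Suppose $c$ is continuous with bounded sublevel sets and $P$ is weakly continuous. Then $V^\star$ is lower semicontinuous, $V^\star(s)=\min_a\mathscr QV^\star(s,a)$, and there is a Borel selector of minimizers, which is an optimal policy. This applies to every model below.

When $V^\star$ is finite, define the *relative value* $h$, the constant $g$ and the *action gap* $G$ by
$$h=V^\star-\inf V^\star,\qquad g=(1-\gamma)\inf V^\star,\qquad G(z)=\mathscr Qh(z)-h(s)-g\ge0.$$
If $\gamma^t\mathbb E_s^\pi h(S_t)$ is finite and tends to zero, telescoping gives
$$V^\pi(s)-V^\star(s)=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_sG(Z_t).\tag{1}$$

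### B. Nominal models

Fix $q>p\ge1$, $M\ge1$ and $\kappa,\gamma_0\in(0,1)$. Set $\eta=q-p$ and $\rho=\kappa^{1/p}$. Fix $L$ with
$$\gamma_0L\rho^{p-1}>1.\tag{2}$$
Since $L$ will be an upper bound on a Lipschitz constant, (2) can always be arranged by increasing it. Throughout, $\gamma\in[\gamma_0,1)$.

**Definition 1 (Nominal model).** A *nominal model* $\mathcal N=(f_0,c_0)$ is a deterministic system $s_{t+1}=f_0(z_t)$ with per-step cost $c_0$, such that $f_0(0)=0$, $c_0(0)=0$, and for all $z,z'$:

- (N1) $|f_0(z)-f_0(z')|\le L|s-s'|+M|a-a'|$.
- (N2) $c_0(z)\ge|z|^p/M$ and $|c_0(z)-c_0(z')|\le M(|z|+|z'|)^{p-1}|z-z'|$.
- (N3) The optimal discounted cost $J$ of $\mathcal N$ satisfies $(1-\gamma\kappa)J(s)\le c_0(z)$.

The model is *homogeneous* if $f_0(rz)=rf_0(z)$ and $c_0(rz)=r^pc_0(z)$ for all $r>0$.

Condition (N3) is the cost controllability condition. It follows from stabilizability when $\gamma_0$ and $\kappa$ are close to one (see Sec. IV).

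The definition gives $|s|^p/M\le J(s)\le M|s|^p/(1-\kappa)$. In terms of the nominal gap $G_0(z)=c_0(z)+\gamma J(f_0(z))-J(s)\ge0$, it also gives
$$J(f_0(z))\le\kappa J(s)+G_0(z)/\gamma,\qquad |z|^p\le M\big(J(s)+G_0(z)\big).\tag{3}$$

Our rates are governed by the exponents
$$\alpha=\frac{\log(1/(\gamma\kappa))}{\log(L/\rho)},\qquad \beta=\min\{1,\alpha+\eta\}.\tag{4}$$
By (2), $\alpha$ stays in a compact subinterval of $(0,1)$ as $\gamma$ varies.

For $r>0$, the *rescaled model* $\mathcal N^r$ has dynamics $f_0(rz)/r$ and cost $c_0(rz)/r^p$. It is a nominal model with the same parameters, and its value function is $J(rs)/r^p$. We compare nominal models using the weighted distance
$$D(\mathcal N,\mathcal N')=\sup_z\left\{\frac{|f_0(z)-f_0'(z)|}{\langle z\rangle^2}+\frac{|c_0(z)-c_0'(z)|}{\langle z\rangle^{p+1}}\right\}.$$

The letter $C$ denotes positive constants that may change from line to line. *Constants* depend only on the dimensions, the norms, $p,q,M,\kappa,\gamma_0,L$, and the function $\mu$ of Assumption 3 below. In particular, they do not depend on $\gamma$.

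**Lemma 1.** *Let $\mathcal N,\mathcal N'$ be nominal models with value functions $J,J'$. Suppose $|s|,|s'|\le b$, $|s-s'|\le u$ and $D(\mathcal N,\mathcal N')\le u$. Then $|J(s)-J'(s')|\le C_bu^\alpha$, where $C_b$ may also depend on $b$. Consequently, for all $s,s'$,*
$$|J(s)-J(s')|\le C(|s|+|s'|)^{p-\alpha}|s-s'|^\alpha.\tag{5}$$

The proof is in Appendix A.

## III. Problem formulation and approximation bounds

### A. Finite model approximation

**Assumption 1.** There is a nominal model such that, for all $z$,
$$|c(z)-c_0(z)|\le M\langle z\rangle^{p-1},\qquad \int\langle y-f_0(z)\rangle^q\,P(dy\mid z)\le M.$$

**Assumption 2.** Whenever $|z-z'|\le1$, we have $|c(z)-c(z')|\le M\langle z\rangle^{p-1}|z-z'|$ and
$$\int\langle y-f_0(z)\rangle^p\,\big|P(dy\mid z)-P(dy\mid z')\big|\le M|z-z'|.$$

**Assumption 3.** For each $b>0$, the measures $P(\cdot\mid z)$ with $|z|\le b$ dominate a common measure of mass $\mu(b)>0$.

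Assumption 1 implies that $\langle z\rangle^p\le C(1+c(z))$. We measure errors with the weights
$$w_p(s)=\langle s\rangle^p+\frac1{1-\gamma},\qquad w_q(s)=\langle s\rangle^q+\frac1{1-\gamma}.$$
By Lemma 4 below, $w_p$ is within constant factors of the optimal value for the cost $1+c$. So the $w_p$-norm measures relative error.

**Problem 1.** Find a finite MDP, as small as possible, and an extension $\pi$ of its optimal policy to $\mathbb R^d$, such that $V^\pi-V^\star$ is below a given tolerance in the $w_q$-norm or the $w_p$-norm.

### B. The finite model and the extended policy

The construction uses a large constant $B\ge1$ and a small constant $\tau\in(0,1]$, both fixed in Lemma 5. For small $\varepsilon>0$, set $\bar R=\varepsilon^{-1/\eta}$ and
$$\Delta(r)=\tau\max\big\{\varepsilon r^{\alpha+\eta},\,(\varepsilon r^{\alpha+\eta})^{1/\alpha}\big\}.\tag{6}$$

**Definition 2 (Finite model).** The model $\hat{\mathcal M}_\varepsilon$ is defined as follows.

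1. *States.* For each $r\in\{1,2,4,\dots\}$ with $r\le\bar R$, take a maximal $\Delta(r)$-separated subset of the shell $\{r\le\langle s\rangle<2r\}$. These grid points are the states.
2. *Actions.* At a grid point $s$ of that shell, the action set $\hat{\mathcal A}(s)$ is a maximal $\Delta(r)$-separated subset of $\{|a|\le2Br\}$.
3. *Quantizer.* The Borel map $\phi$ sends each point of a shell to a nearest grid point of the same shell. It sends all remaining points, called *overflow points*, to one grid point $s_\partial$ with $\bar R/(4B)\le\langle s_\partial\rangle\le\bar R/B$.
4. *Cost and dynamics.* The cost is $c$, the kernel is $P(\phi^{-1}(\cdot)\mid z)$, and the discount factor is $\gamma$.

Let $\hat V^\star$ be its optimal value function and $\hat\pi^\star$ any deterministic optimal policy.

Near the edge of the grid, $\hat\pi^\star$ may be very poor, because leaving the grid looks beneficial. We therefore use it only up to a smaller radius $R$. Beyond $R$, we copy it from a scale at which the system looks similar.

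**Definition 3 (Extended policy).** Let $0<\delta\le1$. An *$(R,\delta)$-rule* is a Borel map $\ell\colon(R,\infty)\to[1/\delta,R]$ with $D(\mathcal N^r,\mathcal N^{\ell(r)})\le\delta$ for all $r>R$. The associated *extended policy* is
$$\pi(s)=\begin{cases}\hat\pi^\star(\phi(s)),&|s|\le R,\\[2pt] \dfrac{|s|}{\ell(|s|)}\,\hat\pi^\star\!\Big(\phi\Big(\dfrac{\ell(|s|)}{|s|}\,s\Big)\Big),&|s|>R.\end{cases}\tag{7}$$

If $\mathcal N$ is homogeneous, then $\ell\equiv R$ is an $(R,\delta)$-rule whenever $R\ge1/\delta$. In that case
$$\pi(s)=\lambda(s)\,\hat\pi^\star\big(\phi(s/\lambda(s))\big),\qquad\lambda(s)=\max\{1,|s|/R\}.$$

**Lemma 2.**

1. *The model $\hat{\mathcal M}_\varepsilon$ has at most $C\Gamma\varepsilon^{-d/\beta}$ states and $C\Gamma\varepsilon^{-(d+m)/\beta}$ state-action pairs, where $\Gamma=1+\min\{\log(1/\varepsilon),|1-\alpha-\eta|^{-1}\}$.*
2. *For every nominal model and every $\delta\in(0,1]$, a finite-valued $(R,\delta)$-rule exists for all sufficiently large $R$.*

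The proof is in Appendix B.

### C. Approximation bounds

We start with a value error bound. It does not assume that any optimal policy is stable, and it remains useful as $\gamma\to1$.

**Lemma 3 (Comparison).** *Consider any MDP, and a real-valued function $V$ with $V(s)=\min_a\mathscr QV(s,a)$. Let $U_-\le U_+$ be functions of the state, with $V$ and $U_\pm$ integrable under every $P(\cdot\mid z)$. Let $e(z)\ge0$, $b>0$ and $\bar g\in\mathbb R$. Suppose that:*

1. *for every $s$, some action satisfies $\mathscr QU_+(z)\le U_+(s)+\bar g+b-e(z)$;*
2. *for every $z$, we have $\mathscr QU_-(z)\ge U_-(s)+\bar g-b+e(z)$;*
3. *the measures $P(\cdot\mid z)$ with $e(z)\le3b$ dominate a common measure of mass $\mu_0\ge0$;*
4. *$k_+=\sup(V-U_+)$ and $k_-=\inf(V-U_-)$ are finite.*

*Then*
$$U_-\le V-k_-\le U_++\frac{3b}{1-\gamma+\gamma\mu_0}.$$

The proof is in Appendix C. We apply this lemma twice. The first application compares the true model with the nominal one.

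**Lemma 4 (Relative value bounds).** *Under Assumptions 1 and 3, $V^\star$ is finite, $0\le g\le C$, and $\langle s\rangle^p/C\le1+h(s)\le C\langle s\rangle^p$. Moreover, for all $x,y\in\mathbb R^d$ and all $z$,*
$$|h(y+x)-J(y)|\le C\langle y\rangle^{p-\alpha}\langle x\rangle^p,\tag{8}$$
$$|G(z)-G_0(z)|\le C\langle z\rangle^{p-\alpha},\tag{9}$$
$$h(y)\le\kappa h(s)+G(z)/\gamma+C\langle z\rangle^{p-\alpha}\langle y-f_0(z)\rangle^p.\tag{10}$$
*Here $c$ is taken to be continuous and $P$ weakly continuous, as Assumption 2 implies. If Assumption 2 holds, then with $\omega(t)=\min\{t,t^\alpha\}$,*
$$|h(s)-h(s')|+|G(z)-G(z')|\le C\big(\langle z\rangle+\langle z'\rangle\big)^{p-\alpha}\omega(|z-z'|).\tag{11}$$

The proof is in Appendix D. The second application compares the finite model with the true one.

**Lemma 5 (Action gap bound).** *Under Assumptions 1–3, there are constants $B$, $\tau$ and $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$,*
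$$G\big(s,\hat\pi^\star(\phi(s))\big)\le C\varepsilon\langle s\rangle^q\qquad\text{whenever }\langle s\rangle\le\bar R.$$

The proof is in Appendix E. These bounds lead to the main result.

**Theorem 1.** *Under Assumptions 1–3, there are constants $\zeta_0>0$ and $\kappa_\ast<1$ with the following property. Let $\pi$ be the extended policy obtained from $\hat{\mathcal M}_\varepsilon$ and an $(R,\delta)$-rule, and suppose that*
$$\zeta:=\varepsilon R^\eta+\delta^\alpha\le\zeta_0.$$
*Then the following hold.*

1. ***Stability:*** *for all $s$ and $t$, $\;\mathbb E^\pi_s\langle S_t\rangle^q\le C(\kappa_\ast^t\langle s\rangle^q+1)$.*
2. ***Discounted cost:***
$$\|V^\pi-V^\star\|_{w_p}\le C\zeta,\qquad\|V^\pi-V^\star\|_{w_q}\le C\zeta R^{-\eta}.$$
3. ***Average cost:*** *from every initial state, $\limsup_T\frac1T\sum_{t<T}\mathbb E^\pi_s c(Z_t)$ exceeds its infimum over all policies by at most $C(\zeta R^{-\eta}+1-\gamma)$.*

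The proof is in Appendix F.

**Corollary 1.** *Suppose Assumptions 1–3 hold.*

1. *For all sufficiently small $\varepsilon$, the model $\hat{\mathcal M}_\varepsilon$ has an extended policy with $\|V^\pi-V^\star\|_{w_q}\le C\varepsilon$. Thus, if $\alpha+\eta\ne1$, a budget of $N$ states gives error $O(N^{-\beta/d})$, and a budget of $n$ state-action pairs gives error $O(n^{-\beta/(d+m)})$. The threshold on $\varepsilon$ may depend on $\mathcal N$. It is a constant when $\mathcal N$ is homogeneous.*
2. *If $\mathcal N$ is homogeneous, then for every $R\ge C$ there is a finite model with at most $CR^d$ states and $CR^{d+m}$ state-action pairs whose extended policy satisfies $\|V^\pi-V^\star\|_{w_p}\le CR^{-\alpha}$.*

*Proof.* For part 1, choose $\delta$ and $R$ so that $\delta^\alpha=\varepsilon R^\eta=\zeta_0/2$. Then $\zeta R^{-\eta}=2\varepsilon$, and Lemma 2 supplies the rule and the size bounds.

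For part 2, the assumptions remain true when $q$ is decreased. Decrease it so that $\alpha+\eta$ is bounded above by a constant less than one. Take $\varepsilon=R^{-(\alpha+\eta)}$, $\delta=1/R$ and $\ell\equiv R$. Then $\zeta=2R^{-\alpha}$ and $\varepsilon^{-1/\beta}=R$. ∎

### D. Convergence under weak continuity

Assumptions 2 and 3 are needed only for the rates and for uniformity in $\gamma$. The next result allows discrete noise, degenerate noise, or no noise.

**Theorem 2.** *Fix $\gamma$. Suppose Assumption 1 holds, $c$ is continuous, and $P$ is weakly continuous. Then Theorem 1 holds, with constants that may depend on $\gamma$, if for each $\varepsilon$ the mesh (6) is replaced by a sufficiently fine one. In particular, there are finite models whose extended policies $\pi_j$ satisfy $\sup_t\mathbb E^{\pi_j}_s|S_t|^q<\infty$ for all $s$, and*
$$\|V^{\pi_j}-V^\star\|_{w_p}\to0.$$

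The proof is in Appendix G.

### E. Discussion

In [1], a policy $\pi$ is called $(\kappa',w)$ stable if $\|c_\pi\|_w<\infty$ and $P_\pi w\le\kappa'w$, with $\gamma\kappa'<1$. The drift inequality (18) in Appendix F shows that the extended policy has this property. One can take $\kappa'=1+(1-\gamma)/2$ and $w=h^{q/p}+C/(1-\gamma)$, a weight equivalent to $w_q$. Thus the stability that is assumed in [1] is a conclusion here.

When $\mathcal N$ is homogeneous, the designer needs only the parameters in the assumptions and the values of $c$ and $P$ at the grid pairs. Otherwise, choosing the rule $\ell$ also requires knowledge of $\mathcal N$ at large scales. In neither case does the design use $J$, $h$, or a stabilizing policy. We have not optimized the constants.

## IV. Some instances of the main results

### A. Nonlinear systems with additive noise

Consider $S_{t+1}=f(S_t,A_t)+W_t$ with cost $c=c_0$. Let $f$ be Lipschitz and within a bounded distance of $f_0$, where $f_0$ and $c_0$ vanish at zero and satisfy (N1) and (N2).

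Suppose $f_0$ is stabilizable, in the sense that from every $s$ some input sequence makes $\sum_t|z_t|^p$ at most a fixed multiple of $|s|^p$. Then $J(s)\le K_0c_0(s,a)$ for some $K_0$ independent of $\gamma$. So (N3) holds for all $\gamma\ge\gamma_0$ once $\gamma_0\kappa\ge1-1/K_0$.

Suppose the noise is i.i.d. with a positive $C^1$ density $\nu$ such that
$$\int\langle x\rangle^q\nu(x)\,dx+\int\langle x\rangle^p|\nabla\nu(x)|\,dx<\infty.$$
Assumption 1 is then immediate. Assumption 2 follows by integrating $\nabla\nu$ along a segment, and Assumption 3 follows from positivity of $\nu$. Taking $\gamma=1-\varepsilon$ gives a policy with average cost within $C\varepsilon$ of optimal.

For nondegenerate Gaussian noise every $q$ is admissible, so we can take $\beta=1$. The homogeneous case includes piecewise linear dynamics given by a ReLU network, provided the same network without its biases is stabilizable. The latter is homogeneous and differs from the former by a bounded function.

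### B. Linear systems with bounded nonlinearities

Suppose further that $f_0$ is linear and $c_0$ is homogeneous. This includes the linear quadratic regulator with positive definite cost matrices, and hence the example of Sec. I when $\gamma$ is close to one.

By (3), the optimal nominal trajectory from $s$ satisfies $|z_t|\le C\rho^t|s|$. Adding the optimal trajectories from $s$ and from $s'-s$, and using (N2), gives
$$|J(s)-J(s')|\le C(|s|+|s'|)^{p-1}|s-s'|.$$
For homogeneous models, our upper bounds use the value of $\alpha$ only through (5). They therefore hold here with any fixed $\alpha<1$. Choosing $\alpha>1-\eta$ gives the rate $N^{-1/d}$ for every $q>p$, however unstable the open-loop system is.

## V. Lower bounds on the size of approximate models

We now show that the exponents in Corollary 1 cannot be improved over the class of models considered.

**Theorem 3.** *Let $d\ge2$, let both norms be maximum norms, and fix $p,q,\kappa,\gamma_0,L$ as in Sec. II. There exist $M$, $\mu(\cdot)$ and $C$ for which the following holds for every $\gamma\in[\gamma_0,1)$. Let $\mathfrak C$ be the class of MDPs that satisfy Assumptions 1–3 with a homogeneous nominal model.*

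1. ***Number of states.*** *Fix any Borel partition $E_1,\dots,E_N$ of $\mathbb R^d$ and any Borel function $\lambda\colon\mathbb R^d\to\mathbb R$. There is an MDP in $\mathfrak C$ for which every policy of the form $\pi(s)=\lambda(s)v_k$ on $E_k$, with $v_k\in\mathbb R^m$, satisfies*
$$(1-\gamma)\big(V^\pi(0)-V^\star(0)\big)\ge N^{-\beta/d}/C.$$
2. ***Number of queries.*** *Fix any randomized algorithm that adaptively queries $(c(z),P(\cdot\mid z))$ at $n\ge1$ points and returns a stationary, possibly randomized, policy $\pi$. There is an MDP in $\mathfrak C$ for which*
$$\mathbb E\big[(1-\gamma)\big(V^\pi(0)-V^\star(0)\big)\big]\ge n^{-\beta/(d+m)}/C.$$
3. ***Relative error.*** *If $N\ge(1-\gamma)^{-d}$ and $n\ge(1-\gamma)^{-(d+m)}$, respectively, then parts 1 and 2 also hold with the loss $\|V^\pi-V^\star\|_{w_p}$ and with $\alpha$ in place of $\beta$.*

The proof is in Appendix H.

Since $w_q(0)\le2/(1-\gamma)$, parts 1 and 2 bound the $w_q$-error from below. On $\mathfrak C$, our policy has the form in part 1, and our construction makes one query per state-action pair. Hence part 2 of Corollary 1 is order optimal, and so is part 1 when $\alpha+\eta\ne1$.

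## VI. Conclusion

We have shown that, for MDPs near a cost controllable deterministic system, finite models give stabilizing and near optimal policies on the whole state space. Under local regularity conditions, the worst-case size of the model is governed by $\min\{1,\alpha+q-p\}$. Sensitivity of the dynamics lowers this exponent, and additional moments of the noise restore it.

A logarithmic gap remains when $\alpha+q-p=1$. Our assumptions also exclude multiplicative noise and costs that are detectable but not coercive. Extending the results to these models is a natural next step.

## Appendix A. Proof of Lemma 1

Constants here may depend on $b$. Since $J$ and $J'$ are bounded on the ball of radius $b$, it suffices to treat $0<u\le1$.

Let $z_t$ be an optimal trajectory of $\mathcal N$ from $s$. By (3), $J(s_t)\le\kappa^tJ(s)$ and $|z_t|\le C\rho^t$. Apply the same actions in $\mathcal N'$ from $s'$. Then
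$$|s'_{t+1}-s_{t+1}|\le L|s_t'-s_t|+Cu.$$
Since $L>1$, this gives $|s_t'-s_t|\le CuL^t$.

Let $T\ge0$ be the largest integer with $u(L/\rho)^T\le1$. For $t\le T$ we have $|z_t'|\le C\rho^t$, so
$$c_0'(z_t')-c_0(z_t)\le Cu(L\rho^{p-1})^t.$$
Continuing optimally after time $T$, and using (2) to sum the series, we obtain
$$J'(s')-J(s)\le Cu\sum_{t<T}(\gamma L\rho^{p-1})^t+C(\gamma\kappa)^T\le C(\gamma\kappa)^T.$$
By maximality of $T$, $(\gamma\kappa)^{T+1}=(L/\rho)^{-\alpha(T+1)}<u^\alpha$. Exchanging the two models proves the first claim.

For (5), take both models equal to $\mathcal N^r$ with $r=|s|+|s'|$, and apply the first claim at $s/r$ and $s'/r$. ∎

## Appendix B. Proof of Lemma 2

*Part 1.* For $1\le r\le\bar R$ we have $\Delta(r)\le r$. By a volume comparison, the shell of radius $r$ contributes at most $C(r/\Delta(r))^d$ states and $C(r/\Delta(r))^{d+m}$ pairs. Moreover,
$$\tau r/\Delta(r)=\min\big\{\varepsilon^{-1}r^{1-\alpha-\eta},\,(\varepsilon r^\eta)^{-1/\alpha}\big\}.$$
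Both expressions equal $r_\ast:=\varepsilon^{-1/(\alpha+\eta)}$ at $r=r_\ast$, and $\max\{\varepsilon^{-1},r_\ast\}=\varepsilon^{-1/\beta}$.

For dyadic $r>r_\ast$, the second expression decreases geometrically from at most $r_\ast$. For dyadic $r\le r_\ast$, the first is a geometric sequence with ratio $2^{1-\alpha-\eta}$. It has at most $C(1+\log(1/\varepsilon))$ terms, each at most $\varepsilon^{-1/\beta}$. Summing gives the claim.

*Part 2.* The functions $f_0(rz)/(r\langle z\rangle^2)$ and $c_0(rz)/(r^p\langle z\rangle^{p+1})$, indexed by $r>0$, are equicontinuous and bounded by $C/\langle z\rangle$. By the Arzelà–Ascoli theorem, $\{\mathcal N^r:r\ge1/\delta\}$ is totally bounded under $D$.

Choose a finite $\delta$-net with scales $r_1,\dots,r_k\ge1/\delta$. For $R\ge\max_ir_i$, let $\ell(r)$ be the first $r_i$ with $D(\mathcal N^r,\mathcal N^{r_i})\le\delta$. This map is Borel because each distance is lower semicontinuous in $r$. ∎

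## Appendix C. Proof of Lemma 3

It suffices to bound $k_+-k_-$, and we may assume that it is positive. Set
$$F_+=U_++k_+-V,\qquad F_-=V-U_--k_-.$$
Both functions have infimum zero, and $F_++F_-\ge k_+-k_-$.

Choose $s_\pm$ with $F_\pm(s_\pm)\le b/2$. Let $a_+$ be the action given by condition 1 at $s_+$, and let $a_-$ minimize $\mathscr QV(s_-,\cdot)$. From $V(s_+)\le\mathscr QV(z_+)$ and $V(s_-)=\mathscr QV(z_-)$, conditions 1 and 2 give
$$e(z_+)+\gamma PF_+(z_+)\le\tfrac32b+\bar g-(1-\gamma)k_+,$$
$$e(z_-)+\gamma PF_-(z_-)\le\tfrac32b-\bar g+(1-\gamma)k_-.$$
Adding these, we get
$$e(z_+)+e(z_-)+\gamma\big(PF_+(z_+)+PF_-(z_-)\big)+(1-\gamma)(k_+-k_-)\le3b.$$
All terms are nonnegative, so $e(z_\pm)\le3b$. Condition 3 then gives $PF_+(z_+)+PF_-(z_-)\ge\mu_0(k_+-k_-)$. Hence $(1-\gamma+\gamma\mu_0)(k_+-k_-)\le3b$. ∎

## Appendix D. Proof of Lemma 4

### 1) Comparison functions

Let $\sigma=1-\alpha/p$ and $e(z)=\langle z\rangle^{p-\alpha}$. For $\Lambda\ge1$ to be chosen, define
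$$\chi(x)=\Lambda\big(x+(2\Lambda)^{1/(1-\sigma)}\big)^\sigma,\qquad U_\pm=J\pm\chi(J).$$
The function $\chi$ is increasing and $\frac12$-Lipschitz on $[0,\infty)$.

By (5),
$$|J(y+x)-J(y)|\le C\langle y\rangle^{p-\alpha}\langle x\rangle^p.\tag{12}$$
With Assumption 1, this bounds the mismatch between the true and nominal models:
$$\big|\mathscr QU_\pm(z)-c_0(z)-\gamma U_\pm(f_0(z))\big|\le C_1e(z).\tag{13}$$
The second inequality of (3) and Young's inequality give
$$(C_1+1)e(z)\le C_2\big(1+J(s)^\sigma\big)+G_0(z)/2.\tag{14}$$
The constants $C_1$ and $C_2\ge1$ do not depend on $\Lambda$.

Take $\Lambda=C_2/(1-\kappa^\sigma)$. By the first inequality of (3) and subadditivity of $x^\sigma$,
$$\begin{aligned}\gamma\chi\big(J(f_0(z))\big)&\le\chi(\kappa J(s))+G_0(z)/2\\&\le\chi(J(s))-C_2J(s)^\sigma+\chi(0)+G_0(z)/2.\end{aligned}\tag{15}$$

### 2) Application of Lemma 3

Note that
$$c_0(z)+\gamma U_\pm(f_0(z))=J(s)+G_0(z)\pm\gamma\chi\big(J(f_0(z))\big).$$
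So (13)–(15) give condition 2 of Lemma 3 with $\bar g=0$ and $b=C_2+\chi(0)$. They also give condition 1 at every action with $G_0(z)=0$. Condition 3 follows from Assumption 3, because $\{e\le3b\}$ is bounded.

For condition 4, iterate condition 1 along an optimal policy of $\mathcal N$. Since $U_+\ge0$, this gives $V^\star\le U_++b/(1-\gamma)$. In particular, $V^\star$ is finite and $g\le C$. Under an optimal policy of $\mathcal M$ the cost is finite, so $\gamma^t\mathbb E\langle S_t\rangle^p\to0$. Iterating condition 2 along that policy gives $V^\star\ge U_--b/(1-\gamma)$.

Lemma 3 now yields
$$|V^\star(s)-k_--J(s)|\le C\langle s\rangle^{p-\alpha}.$$
Since $J(0)=0$ and $J(s)\ge|s|^p/M$, it follows that $|\inf V^\star-k_-|\le C$. Hence $|h(s)-J(s)|\le C\langle s\rangle^{p-\alpha}$.

Together with $h\ge0$, this gives the two-sided bound on $1+h$. Together with (12), it gives (8). Integrating (8), we obtain
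$$|Ph(z)-J(f_0(z))|\le C\langle f_0(z)\rangle^{p-\alpha},\tag{16}$$
and (9) follows. Combining (8), (3) and (9) gives (10).

### 3) The modulus of continuity

We first bound $|\mathscr Qh(z)-\mathscr Qh(z')|$ by the right side of (11).

If $|z-z'|\ge1$, use (16) and Assumption 1 to replace $\mathscr Qh$ by $c_0+\gamma J\circ f_0$. Then apply (N1), (N2) and (5). If $|z-z'|\le1$, write
$$Ph(z)-Ph(z')=\int\big(h(y)-J(f_0(z))\big)\big(P(dy\mid z)-P(dy\mid z')\big),$$
and apply (8) and Assumption 2.

An optimal action $a$ at $s$ satisfies $c(s,a)\le h(s)+g$, so $|a|\le C\langle s\rangle$. For this action,
$$h(s')-h(s)\le\mathscr Qh(s',a)-\mathscr Qh(s,a).$$
By symmetry, this proves the bound for $h$. The bound for $G=\mathscr Qh-h-g$ follows. ∎

## Appendix E. Proof of Lemma 5

By Lemma 4 and coercivity of $c$, we can fix a constant $B$ with two properties:

- optimal actions satisfy $|a|\le B\langle s\rangle$;
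- $h(s)\le h(y)$ whenever $B\langle s\rangle\le\langle y\rangle$.

Until $\tau$ is chosen below, constants do not depend on it.

### 1) Mesh error

By (6), $r^{p-\alpha}\omega(\Delta(r))\le\tau^\alpha\varepsilon r^q$. Let $s$ lie in a shell, let $\hat s=\phi(s)$, and let $a\in\hat{\mathcal A}(\hat s)$. Then (11) gives
$$|h(s)-h(\hat s)|+|G(s,a)-G(\hat s,a)|+\min_{a'\in\hat{\mathcal A}(\hat s)}G(\hat s,a')\le C\tau^\alpha\varepsilon\langle s\rangle^q.\tag{17}$$
This is the only property of the mesh that we use. At every grid pair $z$, we also have $\langle z\rangle\le C\langle s\rangle$ and $\int\langle y\rangle^qP(dy\mid z)\le C\langle s\rangle^q$.

### 2) Comparison functions

Let $X=h(s_\partial)$. For small $\varepsilon$, we have $\bar R^p/C\le X\le C\bar R^p$. Every overflow point $y$ has $\langle y\rangle>\bar R$, and hence $h(y)\ge X$. Define
$$\psi(x)=\int_0^x\min\{1,(t/X)^{\eta/p}\}\,dt,\qquad U_\pm=h\pm\psi(h).$$

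The function $\psi$ is convex, increasing and 1-Lipschitz, and $\psi(x)\le C\varepsilon x^{q/p}$. At grid points $h\le CX$, so there $\psi(h)\ge\varepsilon h^{q/p}/C$.

Let $z$ be a grid pair, let $Y\sim P(\cdot\mid z)$, and let $\Xi$ be the last term of (10) at $y=Y$. Then $\mathbb E\,\Xi^{q/p}\le C\langle s\rangle^{q-\alpha}$. By (10), the Lipschitz property and convexity,
$$\psi(h(Y))\le G(z)/\gamma+\kappa\psi(h(s))+\psi\big(\Xi/(1-\kappa)\big).$$
Take expectations and use the lower bounds on $\psi(h)$ and $1+h$. For some constant $\xi>0$, we obtain
$$\gamma\,\mathbb E\,\psi(h(Y))\le\psi(h(s))+G(z)-2\xi\varepsilon\langle s\rangle^q+C\varepsilon.$$
Since $\mathscr Qh=h+g+G$, it follows that
$$\mathscr QU_+(z)\le U_+(s)+g+2G(z)-2\xi\varepsilon\langle s\rangle^q+C\varepsilon,$$
$$\mathscr QU_-(z)\ge U_-(s)+g+2\xi\varepsilon\langle s\rangle^q-C\varepsilon.$$

### 3) Value error in the finite model

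The operator of the finite model is $\hat{\mathscr Q}v=\mathscr Q(v\circ\phi)$. For $y$ in a shell, (17) gives
$$|U_\pm(\phi(y))-U_\pm(y)|\le C\tau^\alpha\varepsilon\langle y\rangle^q.$$
For an overflow point $y$, we have $U_+(\phi(y))\le U_+(y)$. We also have $U_-(\phi(y))=U_-(y)$, because $x-\psi(x)$ is constant on $[X,\infty)$. Therefore, at grid pairs,
$$\hat{\mathscr Q}U_+\le\mathscr QU_++C\tau^\alpha\varepsilon\langle s\rangle^q,\qquad\hat{\mathscr Q}U_-\ge\mathscr QU_--C\tau^\alpha\varepsilon\langle s\rangle^q.$$

By (17), each grid point has an action with $G\le C\tau^\alpha\varepsilon\langle s\rangle^q$. So, for a sufficiently small constant $\tau$, conditions 1 and 2 of Lemma 3 hold in $\hat{\mathcal M}_\varepsilon$ with
$$\bar g=g,\qquad b=C\varepsilon,\qquad e(z)=\xi\varepsilon\langle s\rangle^q.$$
Grid pairs with $e\le3b$ lie in a ball of constant radius. The image under $\phi$ of the measure in Assumption 3 therefore gives condition 3, with $\mu_0$ a positive constant. Condition 4 holds because the model is finite.

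Thus there is a number $k$ with $|\hat V^\star-k-h|\le C\varepsilon\langle s\rangle^q$ on the grid.

### 4) The action gap

The last bound extends to
$$|\hat V^\star(\phi(y))-k-h(y)|\le C\varepsilon\langle y\rangle^q\qquad\text{for all }y\in\mathbb R^d.$$
In the shells, this follows from (17). At overflow points, the left side is at most $C\langle y\rangle^p$, and $\langle y\rangle^p\le\varepsilon\langle y\rangle^q$.

Integrating, we get $|\hat{\mathscr Q}\hat V^\star-\gamma k-\mathscr Qh|\le C\varepsilon\langle s\rangle^q$ at all grid pairs. Since $\hat\pi^\star$ minimizes $\hat{\mathscr Q}\hat V^\star$,
$$G(\hat s,\hat\pi^\star(\hat s))\le\min_{a\in\hat{\mathcal A}(\hat s)}G(\hat s,a)+C\varepsilon\langle\hat s\rangle^q.$$
The claim now follows from (17). ∎

## Appendix F. Proof of Theorem 1

For small $\zeta_0$, the hypothesis implies $\varepsilon\le\varepsilon_0$ and $1+R\le\bar R$. By (7), $|\pi(s)|\le4B\langle s\rangle$ for all $s$.

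### 1) The action gap at large states

Let $r=|s|>R$ and $\ell=\ell(r)$. Write $(s,\pi(s))=r\bar z$, so that $|\bar z|\le4B$. Lemma 5 gives
$$G(\ell\bar z)/\ell^p\le C\varepsilon R^\eta.$$

By (9), replacing $G$ by $G_0$ changes each of $G(r\bar z)/r^p$ and $G(\ell\bar z)/\ell^p$ by at most $C\delta^\alpha$, since $r,\ell\ge1/\delta$. The resulting quantities are the nominal gaps of $\mathcal N^r$ and $\mathcal N^\ell$ at $\bar z$.

At $\bar z$, the costs and next states of these two models differ by at most $C\delta$. By Lemma 1, their gaps differ by at most $C\delta^\alpha$. Hence $G(s,\pi(s))\le C\zeta|s|^p$.

Combining this with Lemma 5 for $|s|\le R$, we obtain
$$G(s,\pi(s))\le C\zeta\min\big\{\langle s\rangle^p,\,R^{-\eta}\langle s\rangle^q\big\}\qquad\text{for all }s.$$

### 2) Proof of parts 1 and 2

Insert $G(s,\pi(s))\le C\zeta(1+h(s))$ in (10). For small $\zeta_0$, the next state $Y$ satisfies
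$$h(Y)\le\kappa_1h(s)+\Xi,\qquad\kappa_1=\frac{1+\kappa}2,$$
where $\Xi\ge0$ and $\mathbb E\,\Xi^{q/p}\le C\langle s\rangle^{q-\alpha}$. By convexity of $x^{q/p}$,
$$\mathbb E\,h(Y)^{q/p}\le\kappa_1h(s)^{q/p}+C\langle s\rangle^{q-\alpha}\le\kappa_\ast h(s)^{q/p}+C,\tag{18}$$
with $\kappa_\ast=(1+\kappa_1)/2$. Iterating (18) proves part 1.

By Jensen's inequality, we also have $\mathbb E_s^\pi\langle S_t\rangle^p\le C(\kappa_\ast^{tp/q}\langle s\rangle^p+1)$. Substituting the two moment bounds and the gap bound in (1) proves part 2.

### 3) Proof of part 3

For any policy with finite average cost, summing $c=g+G+h-\gamma Ph$ gives
$$\sum_{t<T}\mathbb Ec(Z_t)=Tg+\sum_{t<T}\mathbb EG(Z_t)+(1-\gamma)\sum_{t=1}^T\mathbb Eh(S_t)+h(s)-\mathbb Eh(S_T).$$
Since $h\le C(1+c)$, the term $\mathbb Eh(S_T)$ is bounded along a subsequence. So every policy has average cost at least $g$.

For the extended policy, the same identity, the gap bound and part 1 show that the average cost is at most $g+C(\zeta R^{-\eta}+1-\gamma)$. ∎

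## Appendix G. Proof of Theorem 2

Assumption 3 was used only for condition 3 of Lemma 3. That condition always holds with $\mu_0=0$, which makes the constants depend on $\gamma$. In particular, all of Lemma 4 except (11) remains valid.

The bound (11), which used Assumption 2, was needed only for (17). For fixed $\varepsilon$ and $\tau$, (17) concerns a bounded set of states and actions. It therefore holds for every sufficiently fine mesh, provided $h$ and $G$ are continuous. We now prove this continuity.

Let $\mathscr Bv(s)=\inf_a\mathscr Qv(s,a)$. Since $q>p$, the function $\langle y\rangle^p$ is uniformly integrable under $P(\cdot\mid z)$ for $z$ in bounded sets. By weak continuity, $\mathscr B$ preserves the class of nonnegative upper semicontinuous functions of growth $O(\langle s\rangle^p)$.

Choose $U=C\langle s\rangle^p\ge V^\star$, and let $\pi^\star$ be optimal. Then
$$V^\star(s)\le\mathscr B^TU(s)\le V^\star(s)+\gamma^T\mathbb E_s^{\pi^\star}U(S_T).$$
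The last term tends to zero because $U\le C(1+c)$. Hence $V^\star=\inf_T\mathscr B^TU$ is upper semicontinuous. It is also lower semicontinuous. So $h$ is continuous, and uniform integrability gives continuity of $G$.

For the last claim of the theorem, first choose $\delta$ small. Next choose $R$ by Lemma 2, then choose $\varepsilon$ so that $\varepsilon R^\eta$ is small, and finally choose the mesh. ∎

## Appendix H. Proof of Theorem 3

### 1) Hidden actions

Let $K$ be an integer larger than a suitable constant. Let $\Delta>0$ and $r=2K\Delta$.

Divide $[-3r,-2r]\times[0,r]^{d-1}$ into $K^d$ cubes of side $2\Delta$, with centers $s^i$. Divide $[0,r]^m$ into $K^m$ such cubes, with centers $a^j$. Given an index $j_i$ for each $i$, define the 1-Lipschitz function
$$u(z)=\max_i\big(\Delta-|z-(s^i,a^{j_i})|\big)^+.$$

Let $Q_i=\{s:|s-s^i|\le\Delta/2\}$ and $Q=\bigcup_iQ_i$. The set $Q$ has volume $(r/2)^d$. An action $a$ *hits* at $s\in Q_i$ if $|a-a^{j_i}|<\Delta$, and it *misses* otherwise. A missing action has $u(s,a)=0$. The action $a^{j_i}$ has $u(s,a^{j_i})\ge\Delta/2$ and $|(s,a^{j_i})|=|s|$.

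Let $F(\pi)$ be the probability that a stationary policy $\pi$ misses at a uniformly distributed point of $Q$. We construct MDPs whose loss is bounded below by a multiple of $F(\pi)$. In doing so we may use (1), since it holds whenever $V^\pi(s)$ is finite, and otherwise the loss is infinite.

### 2) A family with hidden dynamics

Write $x,y$ for the first two coordinates of $s$. Let $c=c_0=|z|^p$, and define
$$f_0(z)=\Big(\rho\big(|x|-(1-\rho)|y|\big)^+,\ \min\{L|y|,\rho x^+\},\ 0,\dots,0\Big).$$
Let $f$ be obtained from $f_0$ by adding $u(z)$ to the second coordinate.

Since $u$ vanishes for $x\ge0$, that coordinate equals $\max\{\min\{L|y|,\rho x^+\},u(z)\}$. Also $\rho(2-\rho)\le1<L$. So both $f_0$ and $f$ satisfy (N1). For $K\ge1/\rho$, both have norm at most $\rho|x|$. The zero input then costs at most $|s|^p/(1-\gamma\kappa)$, which gives (N3). Thus $(f_0,c_0)$ and $(f,c_0)$ are nominal models, and the first is homogeneous.

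The true dynamics are $S_{t+1}=f(Z_t)+W_t$, where the $W_t$ are i.i.d. with density
$$\nu=(1-r^{-q})\varphi_1+r^{-q}\varphi_r.$$
Here $\varphi_t$ is the centered Gaussian density with covariance $t^2I$, and we take $\Delta\ge1$. We have $\nu\ge\varphi_1/2$, and the integrals of $\langle\cdot\rangle^q\nu$ and $\langle\cdot\rangle^p|\nabla\nu|$ are bounded independently of $r$.

So Assumptions 1–3 hold relative to $(f,c_0)$, with parameters independent of $\Delta$ and $K$. They also hold relative to $(f_0,c_0)$, with parameters that depend on $\Delta$ but not on $K$. We use the first fact to fix $\Delta$. The second then places the family in $\mathfrak C$ for suitable $M$ and $\mu$.

### 3) The value of a hit

Let $J$ be the value function of $(f,c_0)$, and consider a starting point $(x_0,y_0,0,\dots,0)$ with $x_0>0$. Its nominal trajectory does not depend on the actions, so zero actions are optimal. If $y_0=0$, then $J=x_0^p/(1-\gamma\kappa)$.

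Now let $0<y_0\le x_0$. Then $|s_t|\le\rho^tx_0$ for all $t$. Let $T$ be the largest integer with $(L/\rho)^Ty_0\le x_0$.

There is a time $t\le T$ with $Ly_t\ge\rho x_t$. Indeed, if no earlier time qualifies, then $Ly_T=L^{T+1}y_0>\rho^{T+1}x_0\ge\rho x_T$. For this $t$,
$$y_{t+1}=\rho x_t\ge x_{t+1},\qquad x_{t+2}\le\rho^2x_{t+1},\qquad|s_{t+3}|\le\rho^{t+4}x_0.$$
Compared with $y_0=0$, the cost is no larger at any time. At time $t+3$, the discounted cost is smaller by at least $(1-\kappa)(\gamma\kappa)^{t+3}x_0^p$. Since $(\gamma\kappa)^t\ge(\gamma\kappa)^T\ge(y_0/x_0)^\alpha$, we get
$$J(x_0,0,0,\dots)-J(x_0,y_0,0,\dots)\ge x_0^{p-\alpha}y_0^\alpha/C.\tag{19}$$

For $s\in Q_i$, the first coordinate of $f(s,a)$ lies in $[\rho r,3\rho r]$ and does not depend on $a$. The second coordinate is $u(s,a)\le\Delta\le\rho r$. Compare a missing action $a$ with $a^{j_i}$, using (19) and (16) for the nominal model $(f,c_0)$:
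$$G(s,a)\ge\gamma\big(Ph(s,a)-Ph(s,a^{j_i})\big)\ge\big(\Delta^\alpha/C-C\big)r^{p-\alpha}.$$
Here $C$ does not depend on $\Delta$ or $K$. Fix $\Delta$ to be a constant so large that, for every $\gamma\in[\gamma_0,1)$,
$$G(s,a)\ge r^{p-\alpha}\qquad\text{whenever }s\in Q\text{ and }a\text{ misses}.\tag{20}$$

### 4) The loss of a policy

Starting from $S_0=0$, every policy satisfies $\mathbb E|S_t|\le\mathbb E|W_0|/(1-\rho)\le C$. For large $K$, it follows that $|f(Z_t)|\le r$ with probability at least $1/2$. The density of $S_{t+1}$ is therefore at least $r^{-q-d}/C$ on $Q$. By (1) and (20),
$$(1-\gamma)\big(V^\pi(0)-V^\star(0)\big)\ge F(\pi)K^{-(\alpha+\eta)}/C.\tag{21}$$

If $K\ge1/(1-\gamma)$, then $w_p\le Cr^p$ on $Q$. Averaging the first term of (1) over $s\in Q$ gives
$$\|V^\pi-V^\star\|_{w_p}\ge F(\pi)K^{-\alpha}/C.\tag{22}$$

When $\alpha+\eta\ge1$, we replace (21) by a bound for a second family. Take
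$$r=1,\qquad\Delta=\frac1{2K},\qquad c=|z|^p-u(z),$$
and let the next state be standard Gaussian regardless of $z$. These MDPs lie in $\mathfrak C$, with nominal model $(0,|z|^p)$. A miss has gap at least $\Delta/2$, and the state density on $Q$ is at least $1/C$. Hence
$$(1-\gamma)\big(V^\pi(0)-V^\star(0)\big)\ge F(\pi)K^{-1}/C.\tag{23}$$

It remains to bound $F(\pi)$ from below. Choose the indices $j_i$ independently and uniformly.

### 5) Prescribed partitions

Let $m_k$ be the fraction of the volume of $Q$ that lies in $E_k$. Call two points $s,s'\in Q$ *compatible* if, for some $v\in\mathbb R^m$, the action $\lambda(s)v$ hits at $s$ and the action $\lambda(s')v$ hits at $s'$.

Suppose $s\in Q_i$ and $s'\in Q_{i'}$, with $i\ne i'$ and $|\lambda(s')|\le|\lambda(s)|$. If $\lambda(s)=0$, no $v$ gives a hit at $s$. Otherwise, given $j_i$, a hit at $s$ confines $\lambda(s')v$ to a cube of side at most $2\Delta$. This cube meets at most $2^m$ of the open action cubes. So the two points are compatible with probability at most $(2/K)^m$.

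Let $I_k$ be the fraction of pairs in $Q\times Q$ that lie in $E_k\times E_k$ and are compatible. Treating pairs in the same $Q_i$ separately, we get
$$\mathbb EI_k\le K^{-d}m_k+(2/K)^mm_k^2.$$
Any two points of $E_k$ at which a given policy of the prescribed form hits are compatible. Hence
$$\sup_\pi\big(1-F(\pi)\big)\le\sum_k\sqrt{I_k},\qquad\mathbb E\sum_k\sqrt{I_k}\le\sqrt{N/K^d}+(2/K)^{m/2}.$$

Choose $K\ge32$ with $16N\le K^d\le CN$. Then, for some choice of the indices, all such policies have $F(\pi)\ge1/2$. With (21)–(23), this proves part 1 and the corresponding claim in part 3.

### 6) Adaptive queries

A query lies in the interior of at most one product cube $(i,j)$. Its answer depends on the hidden indices only through whether $j_i=j$. We may therefore let the algorithm ask such yes-or-no questions directly. Let $n_i$ be the number of questions about $j_i$.

Fix $i$, and condition on the other indices and on the algorithm's randomness. Consider the run in which every question about $j_i$ is answered no. This run is independent of $j_i$. Its first $\lfloor K^m/8\rfloor$ questions about $j_i$ include the true value with probability at most $1/8$. At any point of $Q_i$, its output hits with probability at most $K^{-m}$.

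If those questions do not include the true value, and if $n_i\le K^m/8$ in the actual run, then the two runs coincide. So the actual output hits at a given point of $Q_i$ with probability at most
$$\tfrac18+K^{-m}+\mathbb P(n_i>K^m/8).$$
Averaging over $i$ and using $\sum_in_i\le n$, we obtain
$$\mathbb E[1-F(\pi)]\le\tfrac18+K^{-m}+8n/K^{d+m}.$$

Choose $K\ge8$ with $32n\le K^{d+m}\le Cn$. Then $\mathbb EF(\pi)\ge1/2$ for some fixed choice of the indices. With (21)–(23), this proves part 2 and the remaining claim in part 3. ∎
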